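# A Short Proof of the Optimal Local Convergence Rate of SARAH under Local α-PŁ

Claude

*Autonomous unpublished manuscript*

## Abstract

Masiha, Salehkaleybar, He, Kiyavash and Thiran analyze SARAH near a compact component of local minimizers around which an $\alpha$-Polyak–Łojasiewicz ($\alpha$-PŁ) inequality holds, $1\le\alpha<2$. Their main theorem says that the iterates stay near the component with high probability and, conditionally on this event, reach accuracy $\varepsilon$ with $\mathcal O(\varepsilon^{-2/\alpha})$ queries. We give a short, self-contained proof. Localization follows from the descent inequality along the segments joining the iterates and one use of Markov's inequality. The last-iterate rate and the query count both follow from one weighted telescoping sum. The query count is false for the batch sizes printed in their statement, as we show by example. We prove it, with the same step sizes, for adaptive batches of the kind counted in their appendix. We also give a short proof of the matching lower bound for $1<\alpha\le2$.

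## 1 Introduction

A local growth condition helps a stochastic method only while the iterates remain in the region where it holds. A local analysis must therefore confine the trajectory as well as bound its error. Masiha et al. [2026a], cited below as [M], do both for the variance-reduced method SARAH under the inequality $F(x)-l\le\tau\|\nabla F(x)\|^\alpha$, where $l$ is the value of $F$ on a component $\mathcal M$ of local minimizers. The proof of their main result, Theorem 3.2, takes thirteen lemmas. We address the following question:

> *Can localization, the convergence rate and the oracle complexity all be obtained by summing the descent inequality?*

**Setting.** We keep the assumptions, neighborhoods, step sizes and performance criterion of [M]. The oracle is unbiased, has bounded variance, and is mean-square smooth. The error of the last iterate and the number of queries are averaged conditionally on the trajectory staying near $\mathcal M$.

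**Contributions.** The answer is yes, for two reasons.

*(i) Localization.* The descent inequality holds for every partial step, so it controls $F$ along the whole polygonal path through the iterates. A continuous path cannot jump over a barrier. Hence an exit forces the accumulated squared gradient error to be large, and Markov's inequality finishes the argument.

*(ii) Rate and cost.* After the descent inequality is multiplied by $t^k$, the $\alpha$-PŁ inequality absorbs the extra term and the sum telescopes. One value of $k$ gives the rate and another gives the number of queries.

The statement in [M] needs a correction. It prescribes polynomially growing batches, whereas its Appendix G.3 counts different, real-valued batch sizes proportional to the squared step length. For the printed batches we prove localization and the rate, and show that the claimed count fails. For batches of the second kind we prove the count $\mathcal O(\varepsilon^{-2/\alpha})$ for all $1\le\alpha<2$, with no logarithmic loss. The restart period can be constant, as in [M], when $\alpha>1$. At $\alpha=1$ we let it double.

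**Organization.** Section 2 fixes the geometry, and Section 3 states the lower and upper bounds. Appendix A discusses earlier work. Appendices B and C prove the two bounds and are independent of each other. Appendix D gives the counterexample.

## 2 Preliminaries

Write $\mathbb B_2(\mathcal M;R):=\{x:\operatorname{dist}(x,\mathcal M)\le R\}$.

**Assumption 1 (Local α-PŁ).** The function $F:\mathbb R^d\to\mathbb R$ is continuously differentiable and equals $l$ on a nonempty compact set $\mathcal M$. For some $R,\tau>0$,

$$0<F(x)-l\le\tau\|\nabla F(x)\|^\alpha\qquad\text{for all }x\in\mathbb B_2(\mathcal M;R)\setminus\mathcal M.$$

This is the only property of the class $\mathcal F_\alpha$ of [M] that we use. Strict positivity is the convention attached to their Assumption 2.

### 2.1 Geometric notation and constants

Let $\mathcal U:=\mathbb B_2(\mathcal M;R/2)$. Its boundary is compact and disjoint from $\mathcal M$, so we can fix any $s$ with

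$$0<s\le\min_{x\in\partial\mathcal U}\,(F(x)-l).$$

The initialization set is $\mathcal U_0:=\{x\in\mathcal U:F(x)-l\le s/2\}$. Every level $s$ allowed in [M, Section 2.1] is allowed here, and $s$ does not depend on the failure probability.

## 3 Upper and lower bounds under local PŁ

### 3.1 Problem setting

**Assumption 2 (Batch-smooth oracle).** For all $x,y\in\mathbb R^d$, we have $\mathbb E\,g(x,Z)=\nabla F(x)$ and

$$\mathbb E\|g(x,Z)-\nabla F(x)\|^2\le\sigma^2,\qquad \mathbb E\|g(x,Z)-g(y,Z)\|^2\le L^2\|x-y\|^2.$$

By Jensen's inequality, $\nabla F$ is $L$-Lipschitz. A *query* draws a fresh $Z$ and returns $g(\cdot,Z)$ at finitely many chosen points. SARAH uses at most two points per query.

**Performance criterion.** Let $\hat x$ be the output of an algorithm and $\mathcal E$ the event that all its iterates lie in $\mathcal U$. The error is $\mathbb E[F(\hat x)-l\mid\mathcal E]$. The cost $N$ is the expected number of queries given $\mathcal E$.

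### 3.2 Complexity lower bound

**Theorem 1.** *Fix $\alpha\in(1,2]$, $\delta\in(0,1)$ and $\tau,\sigma,R,\varepsilon_0>0$. There is an $L$ such that, for every $\varepsilon\in(0,\varepsilon_0]$, some finite family of one-dimensional instances satisfying Assumptions 1 and 2 has the following property. If an algorithm with a fixed initial point achieves*

$$\mathbb P(\mathcal E)\ge1-\delta,\qquad\mathbb E[F(\hat x)-l\mid\mathcal E]\le\varepsilon,\qquad N\le m$$

*on every instance, then $m\ge c_{\alpha,\delta}\,\sigma^2\tau^{2/\alpha}\varepsilon^{-2/\alpha}$, where $c_{\alpha,\delta}>0$ depends only on $\alpha$ and $\delta$.*

*Sketch of proof.* The instances are linear tilts $f(x)-\theta x$ of one function. A query then reveals exactly one Gaussian sample with mean $\theta$, and an accurate output identifies $\theta$. Appendix B gives the full proof.

**Remark 1.** This is the minimax form of [M, Theorem 3.1]. A family is necessary, since any single instance is solved by the algorithm that outputs its minimizer. The minimizers in our family tend to $0$ with $\varepsilon$, so the origin is a local initialization for all of them. The proof allows $\mathcal E$ to be any event, in particular that of staying in any other neighborhood.

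### 3.3 Complexity upper bound

We number iterations from $1$, so our index $t$ is $t+1$ in [M]. Fix $\beta\in(0,1]$ and set

$$\gamma:=\frac{\alpha\beta}2,\qquad a:=1-\beta+\gamma,\qquad\eta_t:=\eta_0t^{-a}.\tag{1}$$

With $\beta=1-2\mathsf x$ we have $a=\frac\alpha2+(2-\alpha)\mathsf x$, so these are the step sizes of [M]. They take $\mathsf x>0$, and we also allow $\mathsf x=0$.

**Mini-batches.** To give real batch sizes a literal meaning, define the estimator $\operatorname{avg}_n[Y]$ of $\mathbb E\,Y(Z)$ as follows.

- If $n\ge1$, average $Y$ over $\lceil n\rceil$ fresh samples.
- If $0\le n<1$, then with probability $n$ draw one sample and return $Y(Z)/n$. Otherwise return $0$.

This costs at most $2n$ queries in expectation. For $n>0$ it is unbiased, with variance at most $\mathbb E\|Y\|^2/n$. For $n\ge1$ the variance is at most $\mathbb E\|Y-\mathbb EY\|^2/n$. Below, $n=0$ occurs only when $Y\equiv0$.

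The *rounded variant* always averages $\max\{1,\lceil n\rceil\}$ samples. It obeys the same variance bounds and costs at most $n+1$ queries.

**Algorithm 1 (SARAH).** Choose $x_1$, a horizon $T$, and a set of checkpoints containing $1$. For $t=1,\dots,T$, compute

$$v_t=\begin{cases}\operatorname{avg}_{n_t}[g(x_t,\cdot)],&t\text{ a checkpoint},\\ v_{t-1}+\operatorname{avg}_{n_t}[g(x_t,\cdot)-g(x_{t-1},\cdot)],&\text{otherwise},\end{cases}\qquad x_{t+1}=x_t-\eta_tv_t.$$

Return $\hat x=x_{T+1}$.

One proof covers the three schedules below. In the table, $\Delta_t:=x_{t+1}-x_t$, $c\in(0,1]$ is a parameter, and $K$ is a constant that will bound the variance.

| Schedule | Checkpoints $r$ | $n_r$ | $n_{t+1}$ elsewhere | $K$ |
|---|---|---|---|---|
| I (printed in [M]) | $1,S+1,2S+1,\dots$ | $r^\beta$ | $(t+1)^\beta$ | $S(\sigma^2+SL^2\operatorname{diam}(\mathcal U)^2)$ |
| II (period $S=T$) | $1$ | $T^\beta$ | $T^\beta t^{1+c}\lVert\Delta_t\rVert^2$ | $\sigma^2+(1+1/c)L^2$ |
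| III (doubling) | $1,2,4,8,\dots$ | $r^\beta$ | $t^{1+\beta}\lVert\Delta_t\rVert^2$ | $2(\sigma^2+L^2)$ |

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\alpha\in[1,2)$. Fix $\delta\in(0,1)$, one of the three schedules, and*

$$0<\eta_0\le\min\Big\{\frac1{2L},\ \frac{\gamma\delta s}{2K}\Big\}.\tag{2}$$

*Run Algorithm 1 from $x_1\in\mathcal U_0$ with the step sizes (1). Then, for every $T$:*

1. *$\mathbb P(\mathcal E)\ge1-\delta$.*
2. *$\mathbb E[F(\hat x)-l\mid\mathcal E]\le CT^{-\gamma}$.*
3. *$N=\mathcal O(T^\beta)$ under Schedule III, and also under Schedule II if $\alpha>1$ and $c<(\alpha-1)\beta$.*

*In the cases of part 3, for $\varepsilon\le s/2$, the horizon $T=\lceil(C/\varepsilon)^{1/\gamma}\rceil$ therefore gives*

$$\mathbb E[F(\hat x)-l\mid\mathcal E]\le\varepsilon\qquad\text{with}\qquad N=\mathcal O(\varepsilon^{-2/\alpha}).$$

*The constants depend only on $\alpha,\beta,\tau,\eta_0,\delta,K$ and $c$.*

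*Proof sketch.* Each schedule keeps the mean squared error of $v_t$ below $Kt^{-\beta}$ until the first exit. Since $\eta_tt^{-\beta}=\eta_0t^{-1-\gamma}$ is summable, the accumulated error is unlikely to lift the path to the level $l+s$. This gives part 1. Summing the descent inequality with weights $t^k$ bounds both the final gap and a weighted sum of the $\|\Delta_t\|^2$. For a suitable $k$, that sum dominates the cost between checkpoints. Appendix C gives the full proof.

**Remark 2 (Comparison with the original proof).** For a fixed problem, both (2) and the condition in [M] allow $\eta_0$ of order $\delta$. The localization proof in [M] controls a small-steps event, a noise accumulator, and a sum of cross terms that is not a martingale. None of these appears here, and our localization step does not use the PŁ inequality. The rate in [M] comes from a nonlinear recursion, and the cost from a further summation over epochs. Inequality (6) below replaces both.

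**Remark 3 (Nonempty batches).** In the rounded variant, parts 1 and 2 are unchanged and part 3 becomes $N=\mathcal O(T)$. For $\beta=1$ this is still $\mathcal O(\varepsilon^{-2/\alpha})$, so the optimal complexity does not depend on allowing empty batches. For $\beta<1$, Schedule II with $c=1-\beta$ gives $N=\mathcal O(T)=\mathcal O(\varepsilon^{-1/\gamma})$ for every $\alpha\in[1,2)$. See Appendix C.3.

The next result shows that the batch sizes in [M, Theorem 3.2] had to be changed. It also shows that the exponent $1/\gamma$ in Remark 3 is the best possible for these step sizes with nonempty batches.

**Proposition 3.** *Let $p=1$ if $\alpha\in(1,2)$, and let $p\in(0,1)$ be arbitrary if $\alpha=1$. There is a noiseless instance satisfying all the assumptions of [M] with the following property. From any fixed $x_1\in\mathcal U_0\setminus\mathcal M$, with $\eta_0\le1/2$, any checkpoints and any nonempty batches, Algorithm 1 needs $T=\Omega(\varepsilon^{-p/\gamma})$ iterations to reach accuracy $\varepsilon$. Under Schedule I it needs $N=\Omega(\varepsilon^{-4p/\alpha})$ queries.*

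**Limitations and future work.** At $\alpha=1$, our exact count $\mathcal O(\varepsilon^{-2})$ uses doubling periods. With a constant period we obtain $\mathcal O(\varepsilon^{-2-2c/\beta})$ for every $c\in(0,1]$, and we leave open whether this loss can be removed. We do not revisit the separate convex lower bound [M, Theorem 4.1]. Nor do we reprove the two endpoint results that [M] takes from other papers: the lower bound at $\alpha=1$ [Foster et al., 2019] and the upper bound at $\alpha=2$.

# Supplementary Materials

## A Related work

**Complexity upper bounds.** The closest work is [M]. Earlier, Fatkhullin et al. [2022] obtained $\mathcal O(\varepsilon^{-2/\alpha})$ for PAGER, a method with geometrically growing stages, which Schedule III resembles. Their analysis needs the PŁ inequality along the whole trajectory and does not prove localization. Localization is essential: for $\alpha<2$, a globally smooth function that is bounded below and globally $\alpha$-PŁ is constant [Masiha et al., 2026b, Theorem 2.1].

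Our ingredients are known.

- The estimator and its variance recursion are due to Nguyen et al. [2017] and Fang et al. [2018].
- Batches proportional to the squared step length come from Zhou and Gu [2020] and are used in [M, Appendix G.1]. Our treatment of $n<1$ is ordinary inverse-probability weighting.
- Inequality (4) is a form of [Li et al., 2021, Lemma 2], which [M] also uses.
- Polynomial weights are a standard device under strong convexity or $2$-PŁ [Lacoste-Julien et al., 2012; Karimi et al., 2016].
- A scalar maximization like the one in (5) is used to linearize the PŁ term in [M, Appendix G.2], which follows Weissmann et al. [2025].

For $\alpha<2$, rates are usually extracted from a nonlinear recursion by a lemma of Chung's type; see Jiang et al. [2024]. Our contribution here is to arrange the ingredients so that one telescoping sum gives both the rate and the cost.

**Localization.** The argument in [M] extends the noise-accumulator method of Mertikopoulos et al. [2020] and Weissmann et al. [2025]. A recent analysis of biased SGD also bounds the probability of long steps separately [Song et al., 2026, Lemma 3.2]. We adapt instead the folklore continuity argument that exact gradient descent cannot leave a connected component of a sublevel set.

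**Complexity lower bounds.** Reductions from optimization to testing go back to Nemirovski and Yudin [1983], and linear tilts are standard hard alternatives [Zhu et al., 2016; Duchi and Ruan, 2016]. They suit the present oracle because shared additive noise cancels when two returned gradients are subtracted. This cancellation lets one two-point query distinguish the pair of functions in [M, Appendix F.2], but it reveals nothing about a tilt.

## B Proof of Theorem 1

**Construction.** Set

$$J:=\Big\lceil\frac6{1-\delta}\Big\rceil,\qquad\kappa:=\frac1{2\alpha}\min_{1\le i<j\le J}\Big[i^\alpha+j^\alpha-2\Big(\frac{i+j}2\Big)^\alpha\Big],\qquad\mu:=\Big(\frac{7\varepsilon}{\kappa\tau}\Big)^{1/\alpha}.$$

Strict convexity gives $\kappa>0$. Let $\psi(u):=\frac\tau2\operatorname{sgn}(u)|u|^{\alpha-1}$, so that $|\psi(u)-\psi(u')|\le\tau|u-u'|^{\alpha-1}$. Let $b:=2R+\psi(J\mu_0)$, where $\mu_0$ is the value of $\mu$ at $\varepsilon=\varepsilon_0$.

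Define $f$ by $f(0)=0$ and $f'=\psi^{-1}$ on $[-b,b]$, extending $f'$ continuously by constants. Since $1/(\alpha-1)\ge1$, the function $f'$ is Lipschitz, with a constant $L$ independent of $\varepsilon$. For $0\le\theta\le J\mu$, put

$$F_\theta(x):=f(x)-\theta x,\qquad g(x,Z):=f'(x)-Z,\qquad Z\sim\mathcal N(\theta,\sigma^2).$$

Assumption 2 holds, and a query at any number of points reveals only $Z$. The convex function $F_\theta$ has the unique minimizer $\psi(\theta)$ and minimum value $l_\theta=-\int_0^\theta\psi=-\tau\theta^\alpha/(2\alpha)$. For $|x|\le b$ we have $x=\psi(f'(x))$, so convexity gives

$$F_\theta(x)-l_\theta\le|F_\theta'(x)|\,|\psi(f'(x))-\psi(\theta)|\le\tau|F'_\theta(x)|^\alpha.$$

Thus Assumption 1 holds. The family is given by $\theta\in\{\mu,2\mu,\dots,J\mu\}$.

**Separation.** For distinct $\theta,\theta'$ in the family,

$$F_\theta+F_{\theta'}=2F_{(\theta+\theta')/2}\ge2l_{(\theta+\theta')/2}\ge l_\theta+l_{\theta'}+\kappa\tau\mu^\alpha.$$

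Since $\kappa\tau\mu^\alpha=7\varepsilon$, the sets $\{F_\theta-l_\theta\le3\varepsilon\}$ are pairwise disjoint.

**Testing.** Let $B_\theta$ be the event that the algorithm stops after at most $3m$ queries with $F_\theta(\hat x)-l_\theta\le3\varepsilon$. These events are disjoint, and are determined by the first $\lfloor3m\rfloor$ samples and the internal randomness of the algorithm. Applying Markov's inequality twice, conditionally on $\mathcal E$, gives

$$\mathbb P_\theta(B_\theta)\ge\frac{1-\delta}3\ge\frac2J.$$

By disjointness, some $\theta$ in the family has $\mathbb P_0(B_\theta)\le1/J$, where $\mathbb P_0$ corresponds to samples of mean zero. The KL divergence between the two laws of these samples is at most $3m\theta^2/(2\sigma^2)$. Pinsker's inequality, $|P(B)-Q(B)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$, yields

$$\frac1J\le\mathbb P_\theta(B_\theta)-\mathbb P_0(B_\theta)\le\frac{J\mu\sqrt{3m}}{2\sigma}.$$

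Hence $m\ge\sigma^2/(J^4\mu^2)=J^{-4}(\kappa/7)^{2/\alpha}\,\sigma^2\tau^{2/\alpha}\varepsilon^{-2/\alpha}$. ∎

## C Proof of Theorem 2

Write

$$D_t:=F(x_t)-l,\qquad e_t:=v_t-\nabla F(x_t),\qquad\chi_t:=\mathbf 1\{x_1,\dots,x_t\in\mathcal U\}.$$

The indicators $\chi_t$ are nonincreasing, and $\chi_{T+1}=\mathbf 1_{\mathcal E}$. Both $\chi_t$ and $n_t$ are known before batch $t$ is drawn.

### C.1 Variance of the gradient estimator

We claim that

$$\mathbb E[\chi_t\|e_t\|^2]\le Kt^{-\beta}\qquad(1\le t\le T).\tag{3}$$

If $j+1$ is not a checkpoint, then, given the past, $e_{j+1}-e_j$ has mean zero and second moment at most $L^2\|\Delta_j\|^2/n_{j+1}$, with $0/0:=0$. Therefore, if $r$ is the last checkpoint with $r\le t$,

$$\mathbb E[\chi_t\|e_t\|^2]\le\frac{\sigma^2}{n_r}+L^2\sum_{j=r}^{t-1}\mathbb E\Big[\chi_{j+1}\frac{\|\Delta_j\|^2}{n_{j+1}}\Big].$$

This gives (3) in each case.

- Schedule I: there are fewer than $S$ terms, each at most $\operatorname{diam}(\mathcal U)^2r^{-\beta}$, and $t\le Sr$.
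- Schedule II: the sum is at most $T^{-\beta}\sum_{j\ge1}j^{-1-c}\le(1+1/c)T^{-\beta}$, and $t\le T$.
- Schedule III: there are fewer than $r$ terms, each at most $r^{-1-\beta}$, and $t<2r$.

### C.2 Stability

Smoothness and the identity $2\langle\nabla F(x_t),v_t\rangle=\|\nabla F(x_t)\|^2+\|v_t\|^2-\|e_t\|^2$ give, for **every** $h$ with $0\le h\le\eta_t\le1/(2L)$,

$$F(x_t-hv_t)\le F(x_t)-\frac h2\|\nabla F(x_t)\|^2-\frac h4\|v_t\|^2+\frac h2\|e_t\|^2.\tag{4}$$

Suppose that $\mathcal E$ fails, and let $t\le T$ be the first index with $x_{t+1}\notin\mathcal U$. The segment from $x_t$ to $x_{t+1}$ meets $\partial\mathcal U$ at some point $y=x_t-hv_t$ with $0\le h\le\eta_t$. Add (4) over the first $t-1$ steps and this partial step. Since $\chi_1=\dots=\chi_t=1$,

$$s\le F(y)-l\le\frac s2+\frac12\sum_{j=1}^T\eta_j\chi_j\|e_j\|^2.$$

So the last sum is at least $s$ whenever $\mathcal E$ fails. By Markov's inequality, (3) and (2),

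$$\mathbb P(\mathcal E^c)\le\frac{\eta_0K}s\sum_{j\ge1}j^{-1-\gamma}\le\frac{2\eta_0K}{\gamma s}\le\delta.$$

This proves part 1.

### C.3 Convergence rate and oracle complexity

Since $\alpha<2$, the number $C_0:=\max_{u\ge0}\big(2\tau u^\alpha-\frac{\eta_0}2u^2\big)$ is finite. If $x_t\in\mathcal U$, take $u=t^{\beta/2}\|\nabla F(x_t)\|$. Assumption 1 and the identity $t\eta_t=\eta_0t^{\beta-\gamma}$ give

$$2D_t-\frac{t\eta_t}2\|\nabla F(x_t)\|^2\le t^{-\gamma}\Big(2\tau u^\alpha-\frac{\eta_0}2u^2\Big)\le C_0t^{-\gamma}.\tag{5}$$

Fix $k\in(0,2]$. Then $t^k-(t-1)^k\le2t^{k-1}$, because $(1-1/t)^k\ge(1-1/t)^2\ge1-2/t$. Multiply (4), with $h=\eta_t$, by $t^k$. For $x_t\in\mathcal U$ we have $D_t\ge0$, so (5) yields

$$t^kD_{t+1}-(t-1)^kD_t+\frac{t^{k+a}}{4\eta_0}\|\Delta_t\|^2\le C_0t^{k-1-\gamma}+\frac{t^k\eta_t}2\|e_t\|^2.$$

Sum over those $t\le T$ for which $\chi_{t+1}=1$. They form an initial segment $1,\dots,\nu$, possibly empty. The first two terms telescope to $\nu^kD_{\nu+1}$, which is always nonnegative and equals $T^kD_{T+1}$ on $\mathcal E$. Taking expectations and using (3), we obtain, with $C_1:=C_0+\eta_0K/2$,

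$$\boxed{\;T^k\,\mathbb E[\mathbf 1_{\mathcal E}D_{T+1}]+\frac1{4\eta_0}\sum_{t=1}^Tt^{k+a}\,\mathbb E[\chi_{t+1}\|\Delta_t\|^2]\le C_1\sum_{t=1}^Tt^{k-1-\gamma}.\;}\tag{6}$$

Both terms on the left are nonnegative. It remains to choose $k$.

**Rate.** For $k=1+\gamma$, the right side of (6) is $C_1T$. Dividing by $T^k\,\mathbb P(\mathcal E)$ proves part 2 with $C=C_1/(1-\delta)$.

**Cost.** Given the past, batch $t$ uses at most $2n_t$ queries in expectation. Since $\mathbf 1_{\mathcal E}\le\chi_t$,

$$N\le\frac2{1-\delta}\sum_{t=1}^T\mathbb E[\chi_tn_t].\tag{7}$$

Under Schedule III, the checkpoints contribute $\sum_{2^j\le T}2^{j\beta}=\mathcal O(T^\beta)$ to this sum. For the other iterations take $k=\beta+\gamma$. Then $k+a=1+\alpha\beta\ge1+\beta$, so by (6) they contribute at most

$$\sum_{t=1}^Tt^{1+\beta}\,\mathbb E[\chi_{t+1}\|\Delta_t\|^2]\le4\eta_0C_1\sum_{t=1}^Tt^{\beta-1}=\mathcal O(T^\beta).$$

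Under Schedule II, take $k=c+\beta-\gamma\in(0,2)$, so that $k+a=1+c$. By (6), the sum in (7) is at most

$$T^\beta\Big(1+4\eta_0C_1\sum_{t=1}^Tt^{c-(\alpha-1)\beta-1}\Big).\tag{8}$$

This is $\mathcal O(T^\beta)$ when $c<(\alpha-1)\beta$, which proves part 3. The final assertion follows from $\beta/\gamma=2/\alpha$. ∎

For Remark 3, note that rounding preserves (3) and adds at most $T$ to the bound (7). Moreover, (8) is $\mathcal O(T^{\beta+c})$ for all $\alpha\in[1,2)$ and $c\in(0,1]$. This gives both the bound for $c=1-\beta$ and the constant-period bound stated for $\alpha=1$.

## D Proof of Proposition 3

Let $q=\alpha/(\alpha-1)$ if $\alpha>1$, and $q=2/(1-p)$ if $\alpha=1$. In both cases

$$q>2,\qquad(q-1)\alpha\le q,\qquad\frac{(1-a)q}{q-2}=\frac\gamma p.$$

Let $F(x)=|x|^q/q$ for $|x|\le1$ and $F(x)=|x|-1+1/q$ otherwise, and let $g(x,Z)=F'(x)$. This function is convex, Lipschitz and $(q-1)$-smooth, with $\mathcal M=\{0\}$. It satisfies $F\le|F'|^\alpha$ on $(-1,1)$, so we may take $\tau=1$ and $R=1/2$.

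With nonempty batches, $v_t=F'(x_t)$ for every $t$. By symmetry assume $x_1>0$. Then $x_{t+1}=x_t(1-\eta_tx_t^{q-2})$ with $\eta_tx_t^{q-2}\le1/2$. The iterates are positive and decreasing, so $\mathcal E$ always holds.

Put $y_t:=x_t^{-(q-2)}$. Convexity gives $(1-z)^{-(q-2)}\le1+2^{q-1}z$ on $[0,1/2]$, and hence

$$y_{t+1}=y_t(1-\eta_t/y_t)^{-(q-2)}\le y_t+2^{q-1}\eta_t.$$

Since $a<1$, it follows that $y_{T+1}=\mathcal O(T^{1-a})$. Therefore

$$F(\hat x)=\frac1q\,y_{T+1}^{-q/(q-2)}=\Omega(T^{-\gamma/p}),$$

and accuracy $\varepsilon$ requires $T=\Omega(\varepsilon^{-p/\gamma})$. Schedule I uses at least $\sum_{t\le T}t^\beta\ge T^{1+\beta}/2$ queries. Since $(1+\beta)/\gamma\ge4/\alpha$, this is $\Omega(\varepsilon^{-4p/\alpha})$. ∎
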